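# Implicit Regularization for Sparse Recovery in Time $\tilde O(nd+kd/\phi^2)$ under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaškevičius, Kanade and Rebeschini proved that early-stopped gradient descent on an unpenalized, reparameterized least squares loss recovers a $k$-sparse vector at the minimax rate. They require the restricted isometry property with constant $\tilde O(1/\sqrt k)$. We keep their loss and parameterization, but use stochastic gradients and a new coordinate-wise step size rule. Suppose that the $n\times d$ design has normalized columns and compatibility constant $\phi$, and that the noise is $\sigma^2$-sub-Gaussian. We obtain prediction error $O(\sigma^2k\log(3ed/k)/(\phi^2n))$ in time $\tilde O(nd+kd/\phi^2)$. A restricted eigenvalue bounded away from zero also gives the minimax $\ell_2$ rate. No upper bound on sparse eigenvalues is assumed, even on the support. The running time is nearly linear whenever $k/\phi^2\lesssim n$, which includes every case in which the prediction bound is below $\sigma^2$.

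## 1 Problem Setting

We observe
$$\mathbf y=\mathbf X\mathbf w^*+\xi ,$$
where $\mathbf w^*\in\mathbb R^d$ has $k\ge1$ non-zero entries and $\xi$ has independent, centered, $\sigma^2$-sub-Gaussian entries. Throughout, $\mathbf X\in\mathbb R^{n\times d}$ is fixed and has **normalized columns**, meaning that each has Euclidean norm at most $\sqrt n$.

We write $\|\mathbf h\|_X=\|\mathbf X\mathbf h\|_2/\sqrt n$ and $\mathcal L(\mathbf w)=\|\mathbf X\mathbf w-\mathbf y\|_2^2/n$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of logarithms of $n$, $d$, $1/\phi$ and the signal-to-noise ratio. Time is counted in arithmetic operations.

The lasso estimates $\mathbf w^*$ by adding an $\ell_1$ penalty to $\mathcal L$. Vaškevičius, Kanade and Rebeschini [1] showed that **implicit regularization**, through small initialization and early stopping, can replace the penalty. Their main theorem assumes the restricted isometry property (RIP) with $\delta=\tilde O(1/\sqrt k)$. This excludes strongly correlated features and calls for a sample size quadratic in $k$.

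### Contributions

We remove the isometry assumption, and we do so without paying a condition number in the number of passes over the data. In the table, $\gamma$ is a restricted eigenvalue (RE) constant and $\Lambda$ is a restricted smoothness constant. With normalized columns, $\Lambda$ can be of order $k$.

| Method | Design | Squared $\ell_2$ error | Time |
|---|---|---|---|
| [1], constant steps | RIP, $\delta=\tilde O(1/\sqrt k)$ | $\sigma^2k\log d/n$ | $\tilde O(nd\cdot w^*_{\max}\sqrt n/\sigma)$ |
| [1], increasing steps | RIP, $\delta=\tilde O(1/\sqrt k)$ | $\sigma^2k\log d/n$ | $\tilde O(nd)$ |
| Lasso by gradient methods [8] | RE and restricted smoothness | $\sigma^2k\log d/(\gamma^2n)$ | $\tilde O(nd\,\Lambda/\gamma)$ |
| **Theorem 1** | RE | $\sigma^2k\log(3ed/k)/(\gamma^2n)$ | $\tilde O(nd+kd/\gamma)$ |

For the prediction and $\ell_1$ errors, Theorem 1 needs only the weaker compatibility condition. It follows from a general result, Theorem 2. That result also gives a lasso-type oracle inequality in time $\tilde O(nd)$ for every design with normalized columns, whenever the oracle bound is at most $\sigma^2$. Theorem 3 gives a stopping rule that uses none of $k$, $\phi$ and $\sigma$. It applies to Gaussian noise when $n\gtrsim k\log(3ed)/\phi^2$, given a crude upper bound on the signal-to-noise ratio.

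### Related Work

**Implicit regularization.** The fast rates of [2, 3], like those of [1], rest on isometry or incoherence conditions that tighten as $k$ grows. The mirror descent analysis of [4] covers general designs with slow rates. For vanishing initialization, gradient flow has been related to the lasso path [5] and to the inverse scale space flow [6]. The latter is analyzed in [7] under an irrepresentable condition. We know of no earlier implicit regularization scheme that attains the fast rate in nearly linear time under a compatibility or RE condition alone.

**Fast sparse recovery.** The restarted mirror descent of Ding and Wang [9] avoids restricted smoothness, but its guarantee amounts to $\tilde O(k/\phi^2)$ passes in our setting. Euclidean variance reduction [10] depends on the squared row norms, which are typically of order $d$. Kelner et al. [11] obtain nearly linear time when a subset of the rows forms an RIP matrix with bounded entries.

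The closest algorithm is the multistage stochastic mirror descent of Ilandarideva et al. [12]; see also [13]. It halves the error in $\tilde O(k/\gamma)$ stochastic steps, until noise dominates, and needs no upper eigenvalue bound. It uses independent samples with bounded regressors, an $\ell_1$ penalty, shrinking constraint sets, and parameters set from $k$, $\gamma$ and $\sigma$. Running it on randomly rotated rows would be a natural route to a penalized method of cost comparable to ours. We show that this speed is attainable with no penalty, projection or thresholding.

**Borrowed ideas.** The gradient estimator is that of SVRG [14]. The randomized Hadamard transform is due to [15] and was applied to $\ell_1$-constrained least squares in [16]. Step sizes proportional to the distance travelled appear, in scalar form, in [17]. Tracking the distance to a dual certificate is a standard device for inverse scale space flows [18]. The factor $\log(d/k)$ is known for the lasso [19], and we obtain it by Maurey's sampling argument, as in [20].

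## 2 Reparameterization

As in [1], let $\mathbf w=\mathbf u\odot\mathbf u-\mathbf v\odot\mathbf v$ and take gradient steps on $\mathcal L$ in the variables $(\mathbf u,\mathbf v)$. We change how the gradient is estimated and how the step sizes are chosen.

**Stochastic gradients.** Pad $\mathbf X$ with zero rows until it has $n'<2n$ rows, where $n'$ is a power of two. Let $\mathbf H$ be the $\pm1$ Walsh–Hadamard matrix of order $n'$, with its columns multiplied by independent random signs. Let $\mathbf a_1,\dots,\mathbf a_{n'}$ be the rows of $\mathbf H\mathbf X/\sqrt n$. They can be computed in time $O(nd\log 2n)$, and
$$\frac1{n'}\sum_i\mathbf a_i\mathbf a_i^\top=\frac1n\mathbf X^\top\mathbf X .$$

**Step sizes.** The learning rate doubles after every epoch. A weight whose square is $x$, and was $c$ at the start of the epoch, has its learning rate multiplied by
$$\pi(x,c)=\min\left\{1,\ \frac{\ell^2(|x-c|+\varepsilon)}{x}\right\},\qquad \pi(0,c)=1 .$$
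Small weights therefore take plain gradient steps. A large weight is slowed down until it starts to move.

**Algorithm 1.** The parameters are a positive $\lambda_0\ge\|\mathbf y\|_2/\sqrt n$, an integer $M\ge0$, an even integer $N\ge2$ and a number $\ell$. Set
$$\alpha^2=\lambda_0e^{-4\ell},\qquad \varepsilon=\lambda_0e^{-\ell},\qquad \mathbf u=\mathbf v=\alpha\mathbf 1,\qquad\bar{\mathbf w}_{-1}=\mathbf 0 .$$
For $m=0,\dots,M$:

1. Set $\lambda_m=2^{-m}\lambda_0$, $\eta_m=\ell/(2N\lambda_m)$ and $(\tilde{\mathbf u},\tilde{\mathbf v})=(\mathbf u,\mathbf v)$. Compute $\bar{\mathbf g}=\mathbf X^\top(\mathbf X\bar{\mathbf w}_{m-1}-\mathbf y)/n$.
2. Repeat $N$ times: draw $i$ uniformly from $\{1,\dots,n'\}$, let $\mathbf g=\langle\mathbf a_i,\mathbf w-\bar{\mathbf w}_{m-1}\rangle\mathbf a_i+\bar{\mathbf g}$, and update
$$\mathbf u\leftarrow\mathbf u\odot\big(\mathbf 1-4\eta_m\,\pi(\mathbf u^2,\tilde{\mathbf u}^2)\odot\mathbf g\big),\qquad \mathbf v\leftarrow\mathbf v\odot\big(\mathbf 1+4\eta_m\,\pi(\mathbf v^2,\tilde{\mathbf v}^2)\odot\mathbf g\big).$$
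3. Let $\bar{\mathbf w}_m$ be the average of the iterates $\mathbf w$ from which the last $N/2$ steps were taken.

Squares and $\pi$ act coordinate-wise. The weights are never reinitialized. The total time is $O(nd\log 2n+(M+1)(n+N)d)$.

We call the parameters **admissible for $K\ge1$** if
$$\ell\ge C_0\big(M+\log(2ndN)\big)\qquad\text{and}\qquad N\ge\ell^{11}K ,$$
where $C_0$ is a sufficiently large absolute constant. One can always take $\ell\asymp M+\log(2ndK)$ and $N=2\lceil\ell^{11}K\rceil$, and our running times refer to this choice. The initialization is then polynomially small, as in [1].

To **run at level $\lambda>0$** means to take the least $M\ge0$ with $2^M\lambda\ge\|\mathbf y\|_2/\sqrt n$, and $\lambda_0=2^M\lambda$.

## 3 Compatibility Condition

We use two standard conditions from the theory of the lasso [21, 19]. Both are lower bounds only.

**Definition 1** (Compatibility). Let $\phi\in(0,1]$ and $S\subseteq\{1,\dots,d\}$. The design is $(\phi,S)$-compatible if
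$$\phi\|\mathbf h_S\|_1\le\sqrt{|S|}\,\|\mathbf h\|_X\quad\text{whenever}\quad\|\mathbf h_{S^c}\|_1\le3\|\mathbf h_S\|_1 .$$

**Definition 2** (Restricted eigenvalue, in the strong form of [19]). The design satisfies the $(\gamma,k)$-RE condition if
$$\|\mathbf h\|_X^2\ge\gamma\|\mathbf h\|_2^2\quad\text{whenever}\quad\|\mathbf h\|_1\le4\sqrt k\|\mathbf h\|_2 .$$

The RE condition implies $(\sqrt\gamma,S)$-compatibility for every $S$ of size $k$.

It follows in turn from the RIP of order $k+1$ with the **constant** $\delta=1/90$. To see this, split $\mathbf h$ into blocks of size $\lceil k/2\rceil$ in order of decreasing magnitude. The block norms sum to at most $(1+4\sqrt2)\|\mathbf h\|_2$, so $\|\mathbf h\|_X^2\ge(1-45\delta)\|\mathbf h\|_2^2$. Dividing $\mathbf X$ by $\sqrt{1+\delta}$ normalizes the columns.

## 4 Theorem 1 – Minimax Rates without a Condition Number

Define $\lambda^*(k)=200\,\sigma\sqrt{\log(3ed/k)/n}$, where $\sigma>0$.

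**Theorem 1.** *Let $\mathbf w^*$ have support $S$ of size $k$, and let $\mathbf X$ be $(\phi,S)$-compatible with normalized columns. Run Algorithm 1 at a level $\lambda\ge\lambda^*(k)$, with parameters admissible for $3k/\phi^2$. With probability at least $1-1/(8d^3)$,*
$$\|\bar{\mathbf w}_M-\mathbf w^*\|_X^2\lesssim\frac{k\lambda^2}{\phi^2},\qquad\|\bar{\mathbf w}_M-\mathbf w^*\|_1\lesssim\frac{k\lambda}{\phi^2}.$$
*If the $(\gamma,k)$-RE condition holds and $\phi=\sqrt\gamma$, then on the same event*
$$\|\bar{\mathbf w}_M-\mathbf w^*\|_2^2\lesssim\frac{k\lambda^2}{\gamma^2}.$$
*The running time is $O\big(nd\log(2n+\|\mathbf y\|_2/\sigma)\big)+\tilde O(kd/\phi^2)$.*

For $\lambda=\lambda^*(k)$, constant $\gamma$ and $k\le d/2$, the last bound is the **minimax rate** $\sigma^2k\log(d/k)/n$ [23].

Parameters admissible for $n$ are admissible for every smaller value. A single run at level $\lambda^*(1)$, in time $\tilde O(nd)$, thus covers all $k$ and $\phi$ with $3k/\phi^2\le n$. Outside this range the prediction bound exceeds $\sigma^2$.

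As an example, let the rows be independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}\le1$ and $\Sigma\succcurlyeq\gamma_0\mathbf I$. Suppose that $n\ge Ck\log(2d)/\gamma_0$ for a large constant $C$. By [22], with high probability $\mathbf X/2$ has normalized columns and satisfies the RE condition with $\gamma\gtrsim\gamma_0$. Since $k/\gamma\lesssim n$, the time is $\tilde O(nd)$ **whatever the condition number of $\Sigma$**. This includes $\Sigma=(\mathbf I+\mathbf 1\mathbf 1^\top)/2$, which has condition number $k+1$ on every support of size $k\ge2$.

## 5 Key Proof Ideas

Write $K\asymp k/\phi^2$. In epoch $m$ we aim for an $\ell_1$ error of order $K\lambda_m$.

**Stability is governed by the error.** Under the rule $\pi$, a coordinate moves at a speed proportional to its displacement in the current epoch. The displacements sum to $\tilde O(K\lambda_m)$, and the rotated rows have entries of size $\tilde O(1)$. Up to logarithms, a learning rate of $1/(K\lambda_m)$ is therefore safe, whatever $w^*_{\max}$ and the upper eigenvalues are. An epoch must last for a total time of about $1/\lambda_m$, which takes $\tilde O(K)$ steps of cost $O(d)$ each.

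**The damping preserves the implicit bias.** Within an epoch, the updates approximate mirror descent for the entropy plus a correction. The slope of the correction is at most $3/\ell$, whereas the small initialization contributes a slope of $4\ell$. The corrections remain negligible after summing over all epochs.

**A dual vector replaces the cone condition.** Without a penalty, nothing confines the iterates to the cone of Definition 1. We track the distance between the accumulated residuals and a dual certificate. Its decrease controls the $\ell_1$ error on average over time.

**Each epoch starts with a small weight.** Changing the mirror map can increase the Bregman divergence by a logarithmic factor. Our potential discounts the divergence at each change and restores its weight during the epoch, so these losses do not compound.

## 6 Theorem 2 – Bounds for General Designs

The next result assumes neither exact sparsity nor random noise.

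**Theorem 2.** *Let $\mathbf X$ have normalized columns, and let $\mathbf y=\mathbf X\mathbf w^*+\xi$ for arbitrary fixed $\mathbf w^*$ and $\xi$. Run Algorithm 1 with parameters admissible for $K\ge1$, and put $\lambda=\lambda_M$. Suppose that, for all $\mathbf h\in\mathbb R^d$,*
$$\tfrac12\|\mathbf h\|_1\le\|\mathbf w^*+\mathbf h\|_1-\|\mathbf w^*\|_1+\sqrt K\|\mathbf h\|_X+K\lambda,\tag{A}$$
$$\tfrac1n\langle\xi,\mathbf X\mathbf h\rangle\le\tfrac{\lambda}{64}\big(\|\mathbf h\|_1+\sqrt K\|\mathbf h\|_X\big).\tag{B}$$
*Then, with probability at least $1-e^{-\ell/2}$, for all $0\le m\le M$,*
$$\|\bar{\mathbf w}_m-\mathbf w^*\|_X\le20\sqrt K\lambda_m,\qquad\|\bar{\mathbf w}_m-\mathbf w^*\|_1\le560K\lambda_m .$$

Condition (A) is the sharpness inequality of [9] with an additive slack.

**Corollary 1** (Noiseless recovery). *Let $\mathbf X$ and $\mathbf w^*$ be as in Theorem 1, and let $\xi=0$. With parameters admissible for $3k/\phi^2$, with probability at least $1-e^{-\ell/2}$,*
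$$\|\bar{\mathbf w}_M-\mathbf w^*\|_1\lesssim2^{-M}\lambda_0k/\phi^2 .$$

**Corollary 2** (Oracle inequality). *Let $\mathbf X$ have normalized columns, and let $\mathbf y=\mathbf f+\xi$ with $\mathbf f\in\mathbb R^n$ fixed and $\xi$ as in Section 1. Run Algorithm 1 at level $\lambda=\lambda^*(1)$ with parameters admissible for $n$, which takes time $\tilde O(nd)$. Fix any $\mathbf w$, and any $(\phi,S)$ for which $\mathbf X$ is compatible. If*
$$\mathcal E:=\frac1n\|\mathbf X\mathbf w-\mathbf f\|_2^2+\lambda\|\mathbf w_{S^c}\|_1+\lambda^2\Big(1+\frac{|S|}{\phi^2}\Big)\le\sigma^2,$$
*then $\|\mathbf X\bar{\mathbf w}_M-\mathbf f\|_2^2/n\lesssim\mathcal E$ with probability at least $1-1/(8d^3)$.*

Every design is $(1,\emptyset)$-compatible. The same run therefore attains both the slow and the fast rate of the lasso, whenever the bound in question is at most $\sigma^2$.

## 7 Theorem 3 – Stopping without the Noise Level

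The training loss can determine the stopping time, as it determines the penalty of the scaled lasso [24]. Let
$$\varrho=200\sqrt{\log(3ed)/n},\qquad\sigma_\xi=\|\xi\|_2/\sqrt n,\qquad\hat m=\min\Big\{m\ge0:\lambda_m\le4\varrho\sqrt{\mathcal L(\bar{\mathbf w}_m)}\Big\}.$$

**Theorem 3.** *Let $\mathbf X$ and $\mathbf w^*$ be as in Theorem 1, with $n\ge Ck\log(3ed)/\phi^2$ for a large absolute constant $C$. Fix $\xi\ne0$ with $\|\mathbf X^\top\xi\|_\infty/n\le\varrho\sigma_\xi/64$. Run Algorithm 1 with $\lambda_0=\|\mathbf y\|_2/\sqrt n$, any $M\ge\log_2(\lambda_0/(\varrho\sigma_\xi))$, and parameters admissible for $n$. With probability at least $1-e^{-\ell/2}$, we have $\hat m\le M$, and $\bar{\mathbf w}_{\hat m}$ satisfies the error bounds of Theorem 1 with $\lambda=\varrho\sigma_\xi$.*

For $\xi\sim N(0,\sigma^2\mathbf I)$, the direction of $\xi$ is uniform on the sphere. The hypothesis on $\xi$ then fails with probability at most $2d(3ed)^{-4}$, and $\sigma_\xi>2\sigma$ has probability at most $e^{-n/2}$. The only prior information used is the cap $M$, an upper bound on the logarithm of the signal-to-noise ratio.

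## 8 Further Improvements

Our results concern averaged iterates of a stochastic, preconditioned method. They make no claim about the constant step size algorithm of [1]. We do not extend the coordinate-wise and dimension-free bounds of [1]. We have not optimized the constants or the exponent in $N\ge\ell^{11}K$, which are too large for practical use.

## Appendix A Proof of Theorem 2

### A.1 Notation

We drop boldface. The algorithm and the hypotheses are equivariant under a common rescaling of $y,w^*,\xi,\lambda_0$, so assume $\lambda_0=1$. Put
$$L=4\ell,\qquad\kappa=\ell^2,\qquad B=\sqrt{2\ell},\qquad T_m=L/\lambda_m,\qquad R_m=10^6\ell^4K\lambda_m .$$
In epoch $m$ write $\tau=T_m/N=8\eta_m$. Over the whole run, $\sum\tau\le2L/\lambda$. As $C_0$ is large, $\ell$ exceeds any prescribed absolute constant, and
$$M+1\le\ell/6,\qquad2d\varepsilon\le\lambda,\qquad3K+R_0\le e^\ell .$$

Each entry of $a_i$ is a Rademacher sum whose coefficient vector has norm at most one. By Hoeffding's inequality, all entries are at most $B$ in absolute value, except with probability $4nde^{-\ell}$. We fix a rotation with this property.

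We first check that
$$\|w^*\|_X\le2\sqrt K,\qquad\|w^*\|_1\le3K.\tag{1}$$
Let $p=\|w^*\|_X$ and apply both hypotheses to $-w^*$. Condition (A) gives $\|w^*\|_1\le\sqrt Kp+K$. Condition (B) then gives
$$p^2=\langle y-\xi,Xw^*\rangle/n\le p+(2\sqrt Kp+K)/64 .$$
This forces $p\le2\sqrt K$, and (1) follows.

From now on we work in $\mathbb R^{2d}$, with
$$x=(u^2,v^2),\quad x^*=(w_+^*,w_-^*),\quad h=x-x^*,\quad G=[X,-X]/\sqrt n,\quad r=Gh,\quad z=G^\top\xi/\sqrt n .$$
Here $w^*_\pm$ are the positive and negative parts of $w^*$. Unlabelled norms are Euclidean. We have $\|r\|=\|w-w^*\|_X$ and $\|w-w^*\|_1\le\|h\|_1$. Applying (B) to signed coordinate vectors gives $\|z\|_\infty\le\sqrt K\lambda$.

### A.2 Three Lemmas

The first lemma concerns one coordinate. Fix scalars $c>0$ and $x^*\ge0$, and let
$$\mu(s)=s\,\pi(s,c)=\min\{s,\ \kappa(|s-c|+\varepsilon)\}.$$
Let $\psi$ satisfy $\psi''=1/\mu$ and $\psi'(c)=\log c$, and extend it continuously to $0$. For $x>0$ define
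$$D(x)=\psi(x^*)-\psi(x)+\psi'(x)(x-x^*)=\int_{x^*}^x\frac{s-x^*}{\mu(s)}\,ds,\qquad\mathrm{KL}(x)=\int_{x^*}^x\frac{s-x^*}{s}\,ds .$$
Since $\mu(s)\le s$, we have $0\le\mathrm{KL}\le D$.

**Lemma 1.** *Let $h=x-x^*$ and $\tilde h=c-x^*$. In (c) and (d), assume also that $x,c,x^*\le e^\ell$.*

*(a) $h^2\le2\kappa D(x)(|h|+|\tilde h|+\varepsilon)$.*

*(b) If $|\zeta|\le1/(4\kappa)$ and $x^+=x\big(1-\zeta\mu(x)/(2x)\big)^2$, then $x^+>0$ and*
$$|\psi'(x^+)-\psi'(x)+\zeta|\le2\kappa\zeta^2,\qquad D(x^+)-D(x)\le-\zeta h+4\kappa\zeta^2(|h|+|\tilde h|+\varepsilon).$$

*(c) $|\psi'(x)-\log x|\le3/\ell$ and $D(c)\le\mathrm{KL}(c)+3|\tilde h|/\ell$.*

*(d) $\psi(x^*)-\psi(x)\le-h\log(x^*\vee\varepsilon)+3|h|/\ell+\varepsilon$.*

*Proof.* (a) Between $x^*$ and $x$ we have $\mu\le\kappa(|h|+|\tilde h|+\varepsilon)$. Insert this in the integral for $D$.

(b) Write $\mu_0=\mu(x)\le x$. Then $x^+>0$ and
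$$x^+-x=-\zeta\mu_0\big(1-\zeta\mu_0/(4x)\big).$$
Hence $|x^+-x|\le\frac{17}{16}|\zeta|\mu_0$ and $|(x^+-x)/\mu_0+\zeta|\le\zeta^2/4$.

The function $\mu$ is $\kappa$-Lipschitz. For $s$ between $x$ and $x^+$ this gives $\mu(s)\ge\mu_0/2$ and $|1/\mu(s)-1/\mu_0|\le2\kappa|s-x|/\mu_0^2$. So $\psi'(x^+)-\psi'(x)$ differs from $(x^+-x)/\mu_0$ by at most $\kappa(x^+-x)^2/\mu_0^2\le1.2\kappa\zeta^2$. This proves the first claim. For the second,
$$D(x^+)-D(x)=h\big(\psi'(x^+)-\psi'(x)\big)+\int_x^{x^+}\frac{s-x}{\mu(s)}\,ds ,$$
and the integral is at most $(x^+-x)^2/\mu_0\le2\kappa\zeta^2(|h|+|\tilde h|+\varepsilon)$.

(c) Let $\beta(s)=\psi'(s)-\log s$. Then $\beta(c)=0$ and $0\le\beta'(s)\le1/(\kappa(|s-c|+\varepsilon))$. Thus $|\beta|\le\kappa^{-1}\log(1+e^{2\ell})\le3/\ell$ on $[0,e^\ell]$. Moreover,
$$D(c)-\mathrm{KL}(c)=\int_{x^*}^c(s-x^*)\beta'(s)\,ds\le|\tilde h|\,|\beta(x^*)| .$$

(d) Let $F(s)=s\log s-s$ and $q=\log(x^*\vee\varepsilon)$. Fenchel's inequality $-F(x)\le e^q-qx$ gives
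$$F(x^*)-F(x)\le-qh+\big[F(x^*)-qx^*+e^q\big].$$
The bracket is zero if $x^*\ge\varepsilon$, and at most $\varepsilon$ otherwise. Finally, $\psi-F$ is $(3/\ell)$-Lipschitz on $[0,e^\ell]$. ∎

We return to vectors. Let $q_j=\log(x_j^*\vee\varepsilon)$. By (1), $\|q\|_\infty\le\ell=L/4$.

**Lemma 2.** *There are $\nu,\nu'\in\mathbb R^n$ with $\|\nu\|\le\sqrt K$ and $\|\nu'\|\le\sqrt K\lambda/4$ such that the affine function*
$$\Delta(x)=\langle\mathbf 1+q/L-G^\top\nu,\ h\rangle+K\lambda$$
*satisfies, for every $x\succcurlyeq0$,*
$$\Delta\ge0,\qquad\|h\|_1\le4\Delta+8\sqrt K\|r\|,\qquad\langle z-G^\top\nu',h\rangle\le\lambda\Delta/16 .$$

*Proof.* Write $x=(w_+,w_-)+(o,o)$ with $o\succcurlyeq0$. Then
$$\|h\|_1\le\|w-w^*\|_1+2\|o\|_1,\qquad\langle\mathbf 1,h\rangle=\|w\|_1-\|w^*\|_1+2\|o\|_1 .$$
So (A) gives $\frac12\|h\|_1\le\langle\mathbf 1,h\rangle+\sqrt K\|r\|+K\lambda$, and therefore
$$\tfrac14\|h\|_1\le\langle\mathbf 1+q/L,h\rangle+\sqrt K\|r\|+K\lambda.\tag{2}$$
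The right side is the maximum of $\Delta(x)$ over $\|\nu\|\le\sqrt K$. This ball is compact, and $\Delta$ is affine in each of $x$ and $\nu$. By Sion's minimax theorem, a single $\nu$ makes $\Delta\ge0$ on the whole orthant. For this $\nu$, the right side of (2) is at most $\Delta+2\sqrt K\|r\|$, which is the second claim.

Condition (B) and the second claim give
$$\lambda\Delta/16-\langle z,h\rangle+\sqrt K\lambda\|r\|/4\ge0\qquad\text{for all }x\succcurlyeq0 .$$
The last term is the maximum of $\langle\nu',Gh\rangle$ over $\|\nu'\|\le\sqrt K\lambda/4$. A second application of the minimax theorem yields $\nu'$. ∎

**Lemma 3.** *Let $U_1,U_2,\dots$ be adapted, with $|U_l|\le Q$ for a constant $Q$. Let $\mathbb E_l$ denote expectation given the past before $U_l$. With probability at least $1-e^{-\ell}$, all partial sums satisfy*
$$\sum U_l\le\sum\big(\mathbb E_lU_l+\mathbb E_lU_l^2/Q\big)+\ell Q .$$

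*Proof.* We have $e^s\le1+s+s^2$ for $|s|\le1$. Hence $\exp\big(Q^{-1}\sum(U_l-\mathbb E_lU_l-\mathbb E_lU_l^2/Q)\big)$ is a non-negative supermartingale started at one. Apply the maximal inequality. ∎

### A.3 The Potential

The **state** $(m,j)$, for $0\le j\le N$, is reached after $j$ steps of epoch $m$. A **reset** passes from $(m,N)$ to $(m+1,0)$ and leaves $x$ unchanged.

Let $\tilde x$ be the value of $x$ at $(m,0)$. Let $\Psi$ and $D$ be the sums over the $2d$ coordinates of the functions in Lemma 1, with $c$ the corresponding coordinate of $\tilde x$. Put
$$P=\|\tilde x-x^*\|_1+\lambda,\qquad\omega=T_m\Big(\frac1{300\ell}+\frac jN\Big).$$
A superscript $+$ marks the value after a step, and $\mathbb E$ is expectation over the row drawn in that step. Note that
$$\omega^+=\omega+\tau\le2T_m,\qquad\tau\le\frac{300\ell}{N}\,\omega^+\le\frac{\omega^+}{16}.\tag{3}$$

In epoch $m$, define
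$$\rho=\langle a_i,w-w^*\rangle,\quad\bar\rho=\langle a_i,\bar w_{m-1}-w^*\rangle,\quad\bar r=X(\bar w_{m-1}-w^*)/\sqrt n,\quad b=G^\top\bar r-z .$$
The lifted gradient estimate is
$$\hat g=(g,-g)=(\rho-\bar\rho)(a_i,-a_i)+b .$$
Each coordinate of $x$ is updated exactly as in Lemma 1(b), with $\zeta$ the corresponding coordinate of $\tau\hat g$. Also,
$$\mathbb E\rho^2=\|r\|^2,\qquad\mathbb E\bar\rho^2=\|\bar r\|^2,\qquad\mathbb E\rho\bar\rho=\langle r,\bar r\rangle,\qquad\mathbb E\hat g=G^\top r-z .$$

Let $t$ be the sum of $\tau$ over past steps. Define $\theta\in\mathbb R^n$ by $\theta=-L\nu$ initially and $\theta^+=\theta-\tau(r-\nu')$. Define the error vector $E$ by
$$\nabla\Psi(x)=-L\mathbf 1+G^\top(\theta+L\nu)+t(z-G^\top\nu')+E.\tag{4}$$
Initially $E=0$, because $\log\alpha^2=-L$. A step changes $E$ by $\nabla\Psi(x^+)-\nabla\Psi(x)+\tau\mathbb E\hat g$. A reset changes it by $\log x-\nabla\Psi(x)$, where $\Psi$ belongs to the old epoch.

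Our potential is
$$V=\omega D+\frac12\|\theta\|^2+\frac{T_mP}{100\kappa},\qquad W=V+\sum_{\text{past steps}}\tau\Big(\frac L2\Delta+\frac{\omega^+}4\|r\|^2\Big).$$
In the sum, $\Delta$ and $r$ are evaluated before each step. Every term of $W$ is non-negative. Call a state **good** if $x$ has positive coordinates and $W\le25KL^2$. We will show that all states are good with high probability.

### A.4 Consequences of Good States

Suppose that all states up to the current one, in epoch $m$, are good.

**The current iterate.** Lemma 1(a) and the Cauchy–Schwarz inequality give $\|h\|_1^2\le2\kappa D(\|h\|_1+P)$. Hence
$$\|h\|_1\le\max\{18\kappa D,\ P/8\}.\tag{5}$$
Goodness gives $D\le3\cdot10^4\ell^2K\lambda_m$ and $P\le10^4\ell^3K\lambda_m$. Thus $\|h\|_1\le R_m$ and $P\le R_m$. In particular, all coordinates of $x$ and $\tilde x$ are at most $e^\ell$.

**Completed epochs.** The last $N/2$ steps of a completed epoch $m'$ have $\omega^+\ge T_{m'}/2$ and $\sum\tau=T_{m'}/2$. By goodness, the mean of $\|r\|^2$ over these steps is at most $400K\lambda_{m'}^2$, and the mean of $\Delta$ is at most $100K\lambda_{m'}$. Convexity and Lemma 2 give
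$$\|\bar w_{m'}-w^*\|_X\le20\sqrt K\lambda_{m'},\qquad\|\bar w_{m'}-w^*\|_1\le560K\lambda_{m'}.\tag{6}$$
So the theorem follows once all states are known to be good.

**The next step.** By (6), or by (1) when $m=0$,
$$\|\bar r\|\le40\sqrt K\lambda_m,\qquad\|b\|_\infty\le41\sqrt K\lambda_m,\qquad|\rho|,|\bar\rho|\le BR_m.\tag{7}$$
We also have
$$\|\hat g\|_\infty^2\le3B^2\big(\rho^2+\bar\rho^2+\|b\|_\infty^2\big).\tag{8}$$
Consequently $\tau\|\hat g\|_\infty\lesssim\tau B^2R_m\lesssim\ell^6K/N\le\ell^{-5}$, and Lemma 1(b) applies.

### A.5 Two Concentration Bounds

We apply Lemma 3 to $4d+1$ sequences. Each is set to zero from the first state that is not good onwards, so Section A.4 is available for every non-zero term. The conclusions below concern initial segments of good states and the steps taken from them.

**The error vector.** By (3), goodness and (7),
$$\sum\tau^2\|r\|^2\le\frac{300\ell}N\cdot100KL^2,\qquad\sum\tau^2\big(\|\bar r\|^2+\|b\|_\infty^2\big)\lesssim\frac{(M+1)KL^2}N ,$$
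where the sums run over the steps preceding a good state. With (8), this gives
$$\sum\tau^2\,\mathbb E\|\hat g\|_\infty^2\lesssim\ell^4K/N\le\ell^{-7}.$$

Let $U$ be plus or minus one coordinate of $\nabla\Psi(x^+)-\nabla\Psi(x)$. Lemma 1(b) gives $|U|\le2\tau\|\hat g\|_\infty\le1/\ell$. Apply Lemma 3 with $Q=1/\ell$ to these $4d$ sequences, and use Lemma 1(b) to estimate $\mathbb EU$. The total contribution of the steps to any coordinate of $E$ is then at most
$$1+(2\kappa+4\ell)\sum\tau^2\,\mathbb E\|\hat g\|_\infty^2=1+O(\ell^{-5})$$
in absolute value. By Lemma 1(c), the resets contribute at most $3M/\ell$. Since $M+1\le\ell/6$,
$$\|E\|_\infty+3/\ell\le2.\tag{9}$$

**The divergence.** Let $\chi=24\kappa\tau B^2R_m$, so that $\chi\lesssim\ell^8K/N\le\ell^{-3}$. Summing Lemma 1(b) over the coordinates and using (8) gives
$$D^+-D\le\tau\big[-\langle\hat g,h\rangle+\chi(\rho^2+\bar\rho^2+\|b\|_\infty^2)\big],$$
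where $\langle\hat g,h\rangle=\rho^2-\rho\bar\rho+\langle\bar r,r\rangle-\langle z,h\rangle$. The random part of this bound, multiplied by $\omega^+$, is
$$U=\omega^+\tau\big[-\rho^2+\rho\bar\rho+\chi(\rho^2+\bar\rho^2)\big].$$
By (7), $|U|\le\omega^+\tau BR_m(2|\rho|+\chi|\bar\rho|)$. Furthermore,
$$\omega^+\tau B^2R_m^2\lesssim KL^2\cdot\ell^9K/N\le KL^2/\ell^2 .$$
Take $Q=4KL^2/\ell$. For large $\ell$ we get $|U|\le Q$ and
$$\mathbb EU^2/Q\le\omega^+\tau\big(\|r\|^2+\chi\|\bar r\|^2\big)/4 .$$
Apply Lemma 3. The term $\mathbb E\rho\bar\rho$ cancels $\langle\bar r,r\rangle$, which leaves
$$\sum\omega^+(D^+-D)\le\sum\omega^+\tau\Big[-\big(\tfrac34-\chi\big)\|r\|^2+\langle z,h\rangle+\chi\big(2\|\bar r\|^2+\|b\|_\infty^2\big)\Big]+4KL^2 .$$
By (7), the last term in the bracket is at most $K\lambda_m^2/\ell$. Its total contribution is at most $2(M+1)KL^2/\ell\le KL^2$. Hence
$$\sum\omega^+(D^+-D)\le\sum\omega^+\tau\Big[-\tfrac12\|r\|^2+\langle z,h\rangle\Big]+5KL^2.\tag{10}$$

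Including the rotation, the total failure probability is at most $(4nd+4d+1)e^{-\ell}\le e^{-\ell/2}$. The rest of the proof is deterministic.

### A.6 All States Are Good

**The initial state.** Here $\omega=1/75$ and $x=e^{-L}\mathbf 1$. By (1), the sum of the terms $\mathrm{KL}=x^*_j\log(x^*_j/x_j)-x^*_j+x_j$ is at most $15\ell K+1$. Lemma 1(c) then gives $D\lesssim\ell K$, and also $P\lesssim K$. Thus
$$V\le KL^2/2+O(\ell K)\le KL^2 .$$

Now suppose that all states before a given state are good. We bound $W$ at the given state by adding up the changes in $V$.

**Resets.** Use primes for values after the reset that ends epoch $m$. The function $\mathrm{KL}$ does not depend on $\tilde x$ and is at most $D$. So Lemma 1(c) and (5) give
$$D'\le D+3P'/\ell,\qquad P'\le18\kappa D+P/8+\lambda .$$
As $\omega'=T_m/(150\ell)$ and $\kappa=\ell^2$,
$$\omega'D'+\frac{T_{m+1}P'}{100\kappa}\le T_m\Big(\frac D{150}+\frac{P'}{25\kappa}\Big)\le T_mD+\frac{T_mP}{100\kappa}+T_m\lambda .$$
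Before the reset, $\omega\ge T_m$. All resets together therefore increase $V$ by at most $\sum_{m<M}T_m\lambda\le L\le KL^2$.

**Steps.** Expanding the definition of $V$ gives
$$V^+-V\le\omega^+(D^+-D)+\tau\Big[D-\langle\theta,r\rangle+\|\theta\|\|\nu'\|+\tau\|r\|^2+\tau\|\nu'\|^2\Big].\tag{11}$$
Substitute $G^\top\theta$ from (4) into $\langle\theta,r\rangle=\langle G^\top\theta,h\rangle$. Since $D-\langle\nabla\Psi(x),h\rangle=\Psi(x^*)-\Psi(x)$,
$$D-\langle\theta,r\rangle=\Psi(x^*)-\Psi(x)-L\langle\mathbf 1-G^\top\nu,h\rangle+t\langle z-G^\top\nu',h\rangle+\langle E,h\rangle .$$
Lemma 1(d), inequality (9) and Lemma 2 now yield
$$\begin{aligned}D-\langle\theta,r\rangle&\le-L\Delta+LK\lambda+\lambda+t\lambda\Delta/16+2\|h\|_1\\&\le\big(-L+t\lambda/16+8\big)\Delta+LK\lambda+\lambda+\frac{\omega^+}{16}\|r\|^2+\frac{1024K}{\omega^+}.\end{aligned}$$
The second line uses $2\|h\|_1\le8\Delta+16\sqrt K\|r\|$ and the AM–GM inequality. In the same way, Lemma 2 gives
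$$\langle z,h\rangle\le\lambda\Delta/16+\|r\|^2/16+K\lambda^2/4 .$$

Sum (11) over the steps, and insert (10) and the last two bounds. Apart from the $5KL^2$ in (10), each step contributes $\tau$ times the following terms.

- The coefficient of $\Delta$ is $-L+(t+\omega^+)\lambda/16+8$. This is at most $-L/2$, because $t,\omega^+\le2L/\lambda$.
- The coefficient of $\|r\|^2$ is $-\omega^+/2+\omega^+/8+\tau$. This is at most $-\omega^+/4$ by (3).
- By goodness, $\|\theta\|\|\nu'\|\le\sqrt{50K}\,L\cdot\sqrt K\lambda/4\le2LK\lambda$.
- The constant terms satisfy $LK\lambda+\lambda+\tau\|\nu'\|^2+\omega^+K\lambda^2/4\le3LK\lambda$.
- The remaining term is $1024K/\omega^+$.

The first two items cancel the sum in the definition of $W$. The next two add up to at most $5LK\lambda\sum\tau\le10KL^2$. For the last one, when $\ell$ is large,
$$1024K\sum\frac\tau{\omega^+}\le1024K(M+1)\log(1+300\ell)\le KL^2 .$$
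Adding the initial value, the resets and the $5KL^2$ from (10), we obtain
$$W\le(10+1+1+1+5)KL^2<25KL^2 .$$
The coordinates of $x$ stay positive by Lemma 1(b), so the given state is good. By induction all states are good, and (6) proves Theorem 2. ∎

## Appendix B Proofs of the Remaining Results

**Lemma 4.** *If $X$ is $(\phi,S)$-compatible, then (A) holds whenever $K\ge9|S|/(4\phi^2)$ and $K\lambda\ge2\|w^*_{S^c}\|_1$.*

*Proof.* For $h\in\mathbb R^d$, the triangle inequality gives
$$\tfrac12\|h\|_1-\|w^*+h\|_1+\|w^*\|_1\le\tfrac12\big(3\|h_S\|_1-\|h_{S^c}\|_1\big)+2\|w^*_{S^c}\|_1 .$$
The first term on the right is non-positive outside the cone of Definition 1. Inside the cone it is at most $3\sqrt{|S|}\|h\|_X/(2\phi)$. ∎

**Lemma 5.** *Let $1\le k\le d$ be an integer. With probability at least $1-(3ed)^{-3}$, condition (B) holds for all $\lambda\ge\lambda^*(k)$ and $K\ge k$.*

*Proof.* There are at most $\binom{2d+k-1}k\le(3ed/k)^k$ sums of $k$ signed columns of $X$, with repetitions allowed. By a union bound, every such sum $Z$ satisfies
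$$\langle\xi,Z\rangle\le\sigma\sqrt{8k\log(3ed/k)}\,\|Z\|,$$
except with probability $(3ed/k)^{-3k}\le(3ed)^{-3}$. The inequality extends to positive multiples of these sums.

Given $h\ne0$, draw $j_1,\dots,j_k$ independently with probabilities $|h_j|/\|h\|_1$, and put
$$Z=\frac{\|h\|_1}{k\sqrt n}\sum_{l=1}^k\operatorname{sign}(h_{j_l})X_{j_l}.$$
Then $\mathbb EZ=Xh/\sqrt n$ and $\mathbb E\|Z\|^2\le\|h\|_X^2+\|h\|_1^2/k$. Taking expectations over $Z$ gives
$$\tfrac1n\langle\xi,Xh\rangle\le\sigma\sqrt{8\log(3ed/k)/n}\,\big(\|h\|_1+\sqrt k\|h\|_X\big).$$
Finally, $64\sqrt8<200$. ∎

**Proof of Theorem 1.** Take $K=3k/\phi^2$. Lemmas 4 and 5 give (A) and (B). Theorem 2, applied conditionally on $\xi$, gives the first two bounds. By admissibility $e^{-\ell/2}\le1/(16d^3)$, so the total failure probability is at most $1/(8d^3)$.

Under the RE condition, every $h\in\mathbb R^d$ satisfies
$$\|h\|_2\le\max\big\{\|h\|_X/\sqrt\gamma,\ \|h\|_1/(4\sqrt k)\big\},$$
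which gives the third bound. The running time follows from $M\lesssim\log(2+\|y\|_2/\sigma)$. ∎

**Proof of Corollary 1.** Take $K=3k/\phi^2$. Lemma 4 gives (A), and (B) is trivial. Apply Theorem 2. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $w$ in place of $w^*$, with noise $\xi+f-Xw$, and with $K=8192\,\mathcal E/\lambda^2$. Since $\lambda^2\le\mathcal E\le\sigma^2$, we have $1\le K\le n$. Lemma 4 gives (A).

Let $a=\|Xw-f\|_2/\sqrt n$. By Lemma 5 with $k=1$ and the Cauchy–Schwarz inequality, (B) holds as soon as $\sqrt K\ge1+64a/\lambda$. Our choice of $K$ satisfies this. Hence
$$\|X\bar w_M-f\|_2/\sqrt n\le a+20\sqrt K\lambda\lesssim\sqrt{\mathcal E},$$
with the same probability as in Theorem 1. ∎

**Proof of Theorem 3.** Take $K=3k/\phi^2$. For large $C$ we have $K\le n$ and $\varrho\sqrt K\le1/160$. Compatibility gives $\|w^*\|_1\le\sqrt K\|w^*\|_X\le\sqrt K(\lambda_0+\sigma_\xi)$. Therefore
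$$\sigma_\xi^2=\tfrac1n\langle\xi,y-Xw^*\rangle\le\sigma_\xi\lambda_0+\tfrac{\varrho\sqrt K}{64}\,\sigma_\xi(\lambda_0+\sigma_\xi).$$
It follows that $\sigma_\xi\le2\lambda_0$, and so $\varrho\sigma_\xi\le\lambda_0$. There is thus an epoch $m^*\in\{0,\dots,M\}$ with $\varrho\sigma_\xi\le\lambda_{m^*}<2\varrho\sigma_\xi$.

Conditions (A) and (B) hold at level $\lambda_{m^*}$. Apply Theorem 2 to the run truncated after epoch $m^*$, whose parameters remain admissible. For all $m\le m^*$ we get
$$\Big|4\varrho\sqrt{\mathcal L(\bar w_m)}-4\varrho\sigma_\xi\Big|\le80\varrho\sqrt K\lambda_m\le\lambda_m/2 .$$
At $m=m^*$ this shows that the stopping condition holds, so $\hat m\le m^*$. At $m=\hat m$ it shows that $\lambda_{\hat m}\le8\varrho\sigma_\xi$. The error bounds now follow from Theorem 2, as in the proof of Theorem 1. ∎
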